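# Optimal Hypothesis Enumeration for Value of Information: The Price of Sampling and the Complexity of Exact Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Renders, Haghir Chehreghani and Krause optimize value of information on a list of hypotheses that carries $1-\eta$ of the probability mass. They build the list by enumeration, on the grounds that Monte-Carlo sampling is wasteful. We ask how much enumeration can save. For one root cause and $n$ independent binary tests, we show that the largest possible saving is a factor $\left(\frac1{2\sqrt e}+o(1)\right)\sqrt n/\eta$ as $n\to\infty$ and $\eta\to0$. For any number of root causes it is at most $\lceil\sqrt n/\Delta\rceil$, where the margin $\Delta$ depends only on $\eta$ and the prior.

The same margin governs the complexity of finding a shortest list. If $1/\Delta$ is polynomially bounded, a shortest list can be found in output-polynomial time, and its possibly exponential length has a fully polynomial randomized approximation scheme (FPRAS). If $\Delta=0$, sampling can lose an exponential factor, and with $m$ root causes the length is NP-hard to approximate within $m^{1-\varepsilon}$. If every root cause must be covered separately, additive error $m-1$ is always achievable, and this order is optimal unless P = NP. The upper bounds come from isoperimetry on the Boolean cube.

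## 1 INTRODUCTION

A troubleshooting agent asks about symptoms until it can recommend a repair. To choose its next question, it reasons about *hypotheses*, the complete vectors of answers that a customer might give. With $n$ yes/no questions there are $2^n$ hypotheses, so the agent keeps a list of likely ones. The length of this list determines the work spent on each question.

**Hypothesis enumeration.** Chen et al. [5] assume that the answers are independent given one of $m$ root causes. They pose the *optimal hypothesis enumeration problem*: find a shortest list of total probability at least $1-\eta$. Their scheme lists the likeliest hypotheses of each root cause until that cause is covered, and then takes the union. They argue against sampling with a four-point example in which it needs 174 draws to do the work of three listed hypotheses.

**Limitations of existing results.** The example does not say how large this gap can be. For any distribution, if $N$ hypotheses cover $1-\eta$, then $N/(e\varepsilon)$ draws cover $1-\eta-\varepsilon$ in expectation. This bound compares different coverages, and even a small constant change in coverage can change $N$ by a factor $e^{\Theta(\sqrt n)}$.

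The enumeration problem itself is also left open in [5]. The union can be exponentially longer than the optimum (Appendix B). Sorting by marginal probability looks infeasible, because finding even the most likely hypothesis is NP-hard [6].

**Our contribution.** First, we compare sampling with the best possible enumeration at *equal* coverage. We prove an upper bound for all conditional probability tables and show that it is tight. For one root cause we determine the asymptotic constant, using an isoperimetric inequality for the interior of a small set.

Second, we give algorithms and matching hardness results for the enumeration problem. For a uniform prior and any fixed rational $\eta$, the results form a dichotomy according to whether $\eta m$ is an integer. The experiments of [5] use a uniform prior and $\eta=0.02$, where the dichotomy reads as follows.

| | $m$ not a multiple of 50 | $m$ a multiple of 50 |
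|---|---|---|
| Worst-case draws per listed hypothesis, for large $n$ | $\Theta(m\sqrt n)$ | exponential in $n$ |
| Shortest list in output-polynomial time | exact | factor $m$ achievable, $m^{1-\varepsilon}$ NP-hard |
| Its length in polynomial time | FPRAS | factor $m^{1-\varepsilon}$ NP-hard |

## 2 OPTIMAL HYPOTHESIS ENUMERATION

**Lists and samples.** Let $\mathcal H=\{0,1\}^n$. Root cause $y\in[m]$ has prior probability $\pi_y>0$ and induces a product distribution $P_y$ on $\mathcal H$. The marginals of the $P_y$ form the conditional probability table (CPT), whose entries may be any numbers in $[0,1]$. Let $P=\sum_y\pi_yP_y$. The *coverage* of a list $A\subseteq\mathcal H$ is $P(A)$.

Fix $\eta\in(0,1)$ and sort $\mathcal H$ by decreasing probability. Let $A^*$ be the shortest prefix with coverage at least $1-\eta$. Write $N=N(\eta)$ for its length and $q$ for the probability of its last element.

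Let $S_M$ be the set of hypotheses seen in $M$ independent draws from $P$, and define
$$M(\eta)=\min\{M:\ \mathbb E\,P(S_M)\ge1-\eta\}.$$
The *price of sampling* is $M(\eta)/N(\eta)$.

**The margin.** For $\eta\in[0,1]$ define
$$\Delta=\Delta(\eta)=\min\Big\{\sum_y\pi_yb_y(1-b_y):\ b\in[0,1]^m,\ \sum_y\pi_yb_y=\eta\Big\}.$$
Thus $\Delta=0$ exactly when some set of root causes has prior mass $\eta$. The function $\Delta$ is 1-Lipschitz: to change $\eta$, move the $b_y$ in a common direction, and use that $t(1-t)$ is 1-Lipschitz on $[0,1]$.

By concavity, the minimum is attained with at most one fractional $b_y$. This gives the following values.

- For one root cause, $\Delta=\eta(1-\eta)$.
- For a uniform prior, $\Delta=\varphi(1-\varphi)/m$, where $\varphi$ is the fractional part of $\eta m$.
- If the nearest subset sums of $\pi$ below and above $\eta$ are at distances $a,a'>0$, then $\Delta\ge aa'/(a+a')$.

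**The boundary of a list.** For $h\notin A$, let $d_A(h)$ be the number of members of $A$ that differ from $h$ in exactly one test. Set $d_A=0$ on $A$. Counting edges of the cube gives
$$\sum_h d_A(h)\le n|A|.\tag{1}$$
So a short list has few neighbors. The next lemma shows that these neighbors carry substantial mass.

**Lemma 1.** *Let $\mu$ be a product distribution on $\mathcal H$ and let $A\subseteq\mathcal H$. Put*
$$b=\mu(\mathcal H\setminus A),\qquad b^\circ=\mu\{h\notin A:\ d_A(h)=0\},\qquad s=\mathbb E_\mu\sqrt{d_A}.$$

*(a) We have $s\ge b(1-b)$.*

*(b) For every $L\ge1$, we have $b^\circ\le s/L+e^{L^2+1}b^2$.*

Part (a) goes back to Talagrand [16] and Bobkov and Götze [3]. We prove part (b) by extending their induction. It says that if $b$ is small and $s=O(b)$, then almost all the uncovered mass is adjacent to the list.

Let $\omega=P(A^*)-(1-\eta)\in[0,q)$ be the overshoot of the optimal list.

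**Corollary 2.** *We have $\sum_hP(h)\sqrt{d_{A^*}(h)}\ge\Delta-\omega$ and $q\ge\Delta/(nN+1)$.*

All proofs are in Appendix A.

## 3 ENUMERATION VERSUS SAMPLING

### 3.1 UPPER BOUND ON THE SAMPLE SIZE

A sample misses some members of $A^*$ and picks up some hypotheses outside it. We show that the neighbors of $A^*$ are enough to compensate for the misses.

**Theorem 3.** *If $\Delta>0$, then for every CPT,*
$$M(\eta)\le\big\lceil\sqrt n\,N/\Delta\big\rceil .$$
*Moreover, for every integer $k\ge1$, a sample of $k\lceil4\sqrt n\,N/\Delta\rceil$ draws has coverage at least $1-\eta$ with probability at least $1-2^{-k}$.*

Conditioning on test outcomes keeps each $P_y$ a product distribution. The theorem therefore applies, with $\Delta=\eta(1-\eta)$, to each root cause at every step of the dynamic scheme of [5].

### 3.2 LOWER BOUNDS AND THE SHARP CONSTANT

**Theorem 4.** *Fix the prior and $\eta$, and suppose some set of root causes has prior mass $\eta-a$ with $a\ge0$. For all large $n$ there is a CPT with $N\le2$ and*

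*(a) $M(\eta)\ge(1-o(1))\sqrt{n/e}\,/a$, if $a>0$;*

*(b) $M(\eta)\ge\frac12(6/5)^{n-1}$, if $a=0$.*

For a uniform prior we may take $a=\varphi/m$. Together with Theorem 3, this gives the first row of the table. The factor $\sqrt n$ also occurs for exponentially long lists, already when the tests are identical biased coins (Appendix B).

For one root cause, the example in part (a) is asymptotically the worst possible.

**Theorem 5.** *As $n\to\infty$ and $\eta\to0$, at any relative rate,*
$$\sup_P\ \frac{M(\eta)}{N(\eta)}=\Big(\frac1{2\sqrt e}+o(1)\Big)\frac{\sqrt n}{\eta},$$
*where the supremum is over all product distributions on $\{0,1\}^n$.*

The constant comes from a trade-off. Very likely members of the list are almost surely sampled, and having many of them spreads the uncovered mass thinly over their neighbors. Members of probability $1/M$ are the costliest to miss. The worst lists devote half their length to each kind.

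## 4 COMPUTING OPTIMAL LISTS

In this section all inputs are rational. For each $y$, the support of $P_y$ can be generated in decreasing order of probability with polynomial delay, by Lawler's method [12]. This is the task performed by the local generator of [5].

### 4.1 EXACT ENUMERATION AND APPROXIMATE COUNTING

We merge the $m$ generators with a stopping rule in the style of Fagin, Lotem and Naor [10]. Corollary 2 bounds how long the merge can run.

> **Algorithm 1: Threshold merge**
>
> 1. Set $C=\emptyset$. Throughout, $h_y$ is the next hypothesis of generator $y$, and $t=\max_y\pi_yP_y(h_y)$. An exhausted generator contributes $0$.
> 2. While $\{h\in C:P(h)\ge mt\}$ has coverage below $1-\eta$, choose $y$ attaining $t$, add $h_y$ to $C$, compute $P(h_y)$, and advance generator $y$.
> 3. Sort $C$ by decreasing $P$ and return its shortest prefix with coverage at least $1-\eta$.

**Theorem 6.**

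*(a) Algorithm 1 returns a shortest list. If $\Delta>0$, it makes at most $m(nN+1)/\Delta$ iterations.*

*(b) Given $\varepsilon\in(0,1)$ and $0<\Delta_0\le\Delta$, one can estimate $N$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the input length, $1/\varepsilon$ and $1/\Delta_0$.*

*(c) For every margin, a list of coverage at least $1-\eta$ and length at most $mN$ can be found in time polynomial in the input length and $N$.*

Part (b) lets an agent predict whether enumeration is affordable before starting it. At zero margin, part (c) is essentially optimal.

**Theorem 7.** *Fix a rational $\eta\in(0,1)$ and $\varepsilon\in(0,1)$. Consider uniform priors for which $\eta m$ is an integer. Unless P = NP, no algorithm running in time polynomial in the input length and $N$ always returns a number between $N$ and $m^{1-\varepsilon}N$.*

### 4.2 COVERING EVERY ROOT CAUSE

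The scheme of [5] meets a stronger requirement, namely $P_y(A)\ge1-\eta$ for all $y$. Such a list is valid under every prior. Let $N_c$ be its minimum length. The union of the separate lists has length at most $mN_c$, and can have length $\Omega(mN_c)$ with $N_c$ arbitrarily large (Appendix B). We replace this multiplicative loss by an additive one, with no condition on the margin.

**Theorem 8.** *A list with $P_y(A)\ge1-\eta$ for all $y$ and $|A|\le N_c+m-1$ can be found in time polynomial in the input length, $N_c$ and $1/(\eta(1-\eta))$.*

*There is a constant $c>0$ such that, for every fixed rational $\eta\in(0,1/3]$, finding such a list of length at most $N_c+cm$ is NP-hard, even when $N_c\le n+1$.*

## 5 RELATED WORK

**Source coding and guessing.** For a fixed i.i.d. source, $\log N$ has an expansion whose third-order term is $-\frac12\log n$; see Kontoyiannis and Verdú [11]. This term suggests the factor $\sqrt n$, but the error terms depend on the source. Theorems 3 and 5 are uniform over CPTs, and the extremal example lies outside the Gaussian regime. Salamatian et al. [15] and Merhav and Cohen [14] show that suitable random guessing attains the exponential growth rate of the optimal guessing moments. Those rates do not detect polynomial factors.

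**Inference in mixtures.** Conaty, Mauá and de Campos [6] show that the mode of a mixture of $m$ product distributions can be approximated within $m$, and that $m^{1-\varepsilon}$ is NP-hard. Theorem 7 adapts their independent-set gadget to a uniform prior and a fixed coverage. Theorem 6 shows that this obstruction disappears at every coverage with inverse-polynomial margin.

**Counting.** For $m=1$, the hypotheses above a probability threshold are the solutions of a knapsack constraint, which can be counted approximately by Dyer's method [8]. Recent algorithms use tilted product distributions to reach almost linear time [4, 9]. Chen, Ma, Mao and Zhang [4] use the Efron–Stein inequality for an estimate of the same kind as the bound on $q$ in Corollary 2. We claim no improvement in counting for $m=1$. Theorem 6(b) concerns mixtures with an unbounded number of components. Its estimator is essentially the rank estimator of Dell'Amico and Filippone [7], for which we prove a relative-error guarantee at a prescribed coverage.

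**Isoperimetry.** Beltran, Ivanisvili and Madrid [2] survey and sharpen the inequalities of [3, 16] for the uniform measure. Our application needs constants that hold for arbitrarily biased tests.

## 6 CONCLUSION

For one root cause and small $\eta$, enumeration saves at most a factor of about $0.303\sqrt n/\eta$ over sampling, and this factor is attained. With several root causes, both the price of sampling and the complexity of optimal enumeration are controlled by whether the discarded mass can consist of whole root causes. For irregular priors $\Delta$ can be very small. In that case Theorem 8 and the CPT-dependent margin of Appendix B still apply. The exact constant at a fixed $\eta$ remains open.

## A PROOFS OF THE MAIN THEOREMS

### A.1 PROOFS OF LEMMA 1 AND COROLLARY 2

We use induction on $n$. For $n=0$ we have $s=0$ and $b=b^\circ\in\{0,1\}$.

For the inductive step, split $A$ along the last test into sections $A_0,A_1\subseteq\{0,1\}^{n-1}$, with associated quantities $b_i,b_i^\circ,s_i$. Label the outcomes so that $\delta=b_1-b_0\ge0$, and let $p$ be the probability of outcome 1. Then $b=b_0+p\delta$.

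On section 0 we have $d_A\ge d_{A_0}$. On section 1 we have $d_A=d_{A_1}+\mathbf 1_{A_0\setminus A_1}$, and $A_0\setminus A_1$ has measure at least $\delta$. Jensen's inequality for the Euclidean norm gives
$$s\ge(1-p)s_0+pr,\qquad r:=\sqrt{s_1^2+\delta^2}.\tag{2}$$
A point $(x,1)$ with no neighbor in $A$ has $x\notin A_0$. Hence
$$b^\circ\le(1-p)b_0^\circ+p\min(b_1^\circ,b_0).\tag{3}$$

**Part (a).** Let $f_i=b_i(1-b_i)$. Since $2f_1+\delta^2\le2b_1-b_1^2\le1$, we have $(f_1+\delta^2)^2\le f_1^2+\delta^2$. By induction, $r\ge f_1+\delta^2$. Then (2) gives
$$s\ge(1-p)f_0+pf_1+p(1-p)\delta^2=b(1-b).$$

**Part (b).** Define
$$g(t)=\frac1L\int_0^t\ln\big(1+e^{L^2+1}x\big)\,dx .$$
This function is nonnegative, increasing and convex. It satisfies
$$g''(t)\le\frac1{Lt},\qquad g(t)\le\frac{e^{L^2+1}t^2}{2L},\qquad g(1)\ge\frac1L\int_0^1(L^2+1+\ln x)\,dx=L .$$
It therefore suffices to prove $s+g(b)\ge Lb^\circ$, which holds for $n=0$.

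Let $\tau=g(b_0)+\delta g'(b_0)\ge0$. By convexity, $g(b)\ge(1-p)g(b_0)+p\tau$. In view of (2), (3) and the induction hypothesis for $A_0$, it remains to show that
$$r+\tau\ge L\min(b_1^\circ,b_0).$$
This is immediate if $r\ge Lb_0$. Otherwise $b_0>0$ and
$$\delta^2=(r-s_1)(r+s_1)\le2Lb_0(r-s_1).$$
Taylor's theorem now gives $g(b_1)-\tau\le\delta^2/(2Lb_0)\le r-s_1$. Hence $r+\tau\ge s_1+g(b_1)\ge Lb_1^\circ$, by the induction hypothesis for $A_1$. ∎

**Corollary 2.** Apply part (a) to each $P_y$, with $b_y=1-P_y(A^*)$, and average over the prior. Since $\sum_y\pi_yb_y=\eta-\omega$, we obtain
$$\sum_hP(h)\sqrt{d_{A^*}(h)}\ge\Delta(\eta-\omega)\ge\Delta-\omega .$$
Outside $A^*$ we have $P(h)\le q$. Also $\sqrt{d_{A^*}}\le d_{A^*}$, so by (1) the left side is at most $qnN$. As $\omega<q$, it follows that $\Delta\le q(nN+1)$. ∎

### A.2 PROOF OF THEOREM 3

Take any positive integer $M$ and write $M=c\sqrt nN/\Delta$. Put
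$$u_h=MP(h),\qquad v=Mq,\qquad \sigma_h=\Pr[h\in S_M]\ge1-e^{-u_h}.$$
Then $u_h\ge v$ on $A^*$ and $u_h\le v$ elsewhere. Define the scaled gain and loss
$$G=\sum_{h\notin A^*}u_h\sigma_h,\qquad F=\sum_{h\in A^*}u_h(1-\sigma_h).$$
The variable $X=M\big(P(S_M)-(1-\eta)\big)$ has mean
$$\mathbb EX=M\omega+G-F.\tag{4}$$

Let $\kappa(u)=u/(1-e^{-u})$. This function is increasing, with $1\le\kappa(u)\le1+u$. Set $W=N/\kappa(v)$ and $t=\omega/\Delta$.

Corollary 2, Cauchy–Schwarz and (1) give
$$M^2(\Delta-\omega)_+^2\le nN\sum_{h\notin A^*}u_h^2\le nN\kappa(v)\,G .$$
For $h\in A^*$ we have $\kappa(v)\,u_h(1-\sigma_h)\le\kappa(u_h)\,u_he^{-u_h}=u_h^2/(e^{u_h}-1)$. Therefore
$$G\ge c^2(1-t)_+^2\,W,\qquad F\le W\sup_{u\ge v}\frac{u^2}{e^u-1}.\tag{5}$$
We use the elementary bounds $u^2/(e^u-1)\le3/4$ and $u^3/(e^u-1)\le2$ for $u>0$.

**Expected coverage.** Let $c\ge1$. Then $M\omega=c\sqrt nNt\ge tW$. By (4) and (5),
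$$\mathbb EX\ge W\big(t+(1-t)_+^2-\tfrac34\big)\ge0 .$$

**Coverage with high probability.** Let $c\ge4$. It suffices to show $\Pr[X\ge0]\ge1/2$, since $k$ batches of draws are independent.

If $v\ge\ln(2N)$, a union bound shows that $A^*\subseteq S_M$ with probability at least $1/2$. So assume $v<\ln(2N)$. Then $t<1/2$, since otherwise $v\ge M\omega\ge2N$. Also $W\ge N/(1+\ln(2N))\ge1/2$. Hence
$$G\ge4W\ge2,\qquad \mathbb EX\ge\tfrac{13}{16}G,\qquad (\mathbb EX)^2\ge G .$$

The events $\{h\in S_M\}$ are pairwise nonpositively correlated, because $(1-x-x')^M\le(1-x)^M(1-x')^M$. Thus
$$\operatorname{Var}X\le\sum_hu_h^2\sigma_h(1-\sigma_h)\le G/e+2W\le G .$$
Here the terms outside $A^*$ are bounded using $ue^{-u}\le1/e$, and those inside using $\kappa(v)u^2e^{-u}\le u^3/(e^u-1)$. Cantelli's inequality gives
$$\Pr[X<0]\le\frac{\operatorname{Var}X}{\operatorname{Var}X+(\mathbb EX)^2}\le\frac12 .\qquad∎$$

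### A.3 PROOF OF THEOREM 4

Call the given set of root causes *diffuse*. Write $e_i$ for the $i$th unit vector. We use that a hypothesis $h$ contributes at most $MP(h)^2$ to the expected coverage, and that the expected coverage is nondecreasing in $M$.

**Part (a).** Give every diffuse cause the uniform distribution. Together they add $\xi=(\eta-a)2^{-n}$ to the probability of each hypothesis.

Let $\beta=a\sqrt{e/n}$. Give all other causes a common product distribution $\mu$. Under $\mu$, test 1 is positive with probability $\beta/(1-\eta)$. Each other test is positive with probability $\rho$, where
$$(1-\eta+a)(1-\rho)^{n-1}=1-\eta .$$
For large $n$ both probabilities are below $1/2$.

Let $w=(1-\eta+a)\mu$, so that $P=w+\xi$. Then $w(e_1)=\beta$ and $w(0)+w(e_1)=1-\eta$, so $N\le2$.

The remaining hypotheses have total $w$-mass $a$. The heaviest of them are $e_2,\dots,e_n$, which have equal mass. Each remaining hypothesis therefore has $w(h)\le a/(n-1)$, and
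$$\sum_{h\ne0,e_1}P(h)^2\le\frac{a^2}{n-1}+3\xi .$$
Fix $x\in(0,1)$ and let $M=\lfloor x/\beta\rfloor$. Then
$$\mathbb EP(S_M)-(1-\eta)\le2\xi-\beta(1-\beta-\xi)^M+M\Big(\frac{a^2}{n-1}+3\xi\Big)=\beta\Big(\frac xe-e^{-x}+o(1)\Big).$$
This is negative for large $n$, so $M(\eta)\ge(1-o(1))/\beta$.

If there are no diffuse causes, then $a=\eta$ and $\xi=0$. In that case the estimate is uniform over $\eta\le1/2$.

**Part (b).** Let $\beta=\eta(2/3)^{n-1}$. Under the diffuse causes, test 1 equals 0 and each other test is positive with probability $1/3$. Under the remaining causes, test 1 equals 1 and each other test is positive with probability $\rho$, where $(1-\eta)(1-\rho)^{n-1}=1-\eta-\beta$.

Then $P(0)=\beta$ and $P(e_1)=1-\eta-\beta$, so $N\le2$. Moreover,
$$\sum_{h\ne e_1}P(h)^2\le\eta^2(5/9)^{n-1}+\beta^2\le2\eta^2(5/9)^{n-1}.$$
The hypotheses other than $e_1$ must supply expected coverage at least $\beta$. This forces $M\ge(6/5)^{n-1}/(2\eta)$. ∎

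### A.4 PROOF OF THEOREM 5

The lower bound is the uniform estimate in the proof of Theorem 4(a).

For the upper bound, fix $c>0$. Suppose there is a sequence of product distributions, with $n\to\infty$ and $\eta\to0$, for which $M=\lceil c\sqrt nN/\eta\rceil$ draws have expected coverage below $1-\eta$. We show that $c^2\le1/(4e)$. We keep the notation $u_h,v,G,F,t$ of A.2.

**Bounding the threshold.** By (4),
$$M\omega+G<F\le N/e .$$
Hence $\omega=O(\eta/\sqrt n)$. Since $\Delta\sim\eta$, we have $t\to0$, and (5) yields
$$\sup_{u\ge v}\frac{u^2}{e^u-1}\ge c^2-o(1).$$
So $v$ stays bounded. Fix $\varepsilon>0$ and a constant $K\ge2$ that exceeds $v$ along the sequence. Implied constants below may depend on $c$, $K$ and $\varepsilon$.

**The heavy part of the list.** Let $A=\{h:u_h\ge K\}\subseteq A^*$ and $N'=|A|$. Then
$$F\le(N-N')/e+NKe^{-K}.\tag{6}$$
Let $b,b^\circ,s$ be the quantities of Lemma 1 for $A$ and $P$. Since $P(A^*\setminus A)\le NK/M=O(\eta/\sqrt n)$, we have $b=(1+o(1))\eta$. Also
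$$\sum_{h\notin A}u_h^2\le K^2N+\kappa(K)G=O(N).$$
Cauchy–Schwarz and (1) give $Ms=O(\sqrt nN)$, that is, $s=O(\eta)$.

For each fixed $L$, Lemma 1(b) now gives $\limsup b^\circ/\eta\le O(1)/L$, with a constant independent of $L$. Hence $b^\circ=o(\eta)$. The set $D=\{h:d_A(h)\ge1\}$ therefore satisfies
$$|D|\le nN',\qquad \sum_{h\in D}u_h=M(b-b^\circ)=(c+o(1))\sqrt nN .$$

**Comparing gain and loss.** Remove from $D$ the members of $A^*$ and all $h$ with $u_h\ge\varepsilon$, leaving a set $D'$. This reduces the last sum by at most
$$KN+\frac{G}{1-e^{-\varepsilon}}=O(N)=o(\sqrt nN).$$
On $D'$ we have $u_h^2\le\kappa(\varepsilon)u_h\sigma_h$. Hence $\sum_{h\in D'}u_h^2\le(1+\varepsilon)G\le(1+\varepsilon)F$. By Cauchy–Schwarz and (6),
$$(c^2+o(1))\,nN^2\le nN'(1+\varepsilon)\Big(\frac{N-N'}e+NKe^{-K}\Big)\le nN^2(1+\varepsilon)\Big(\frac1{4e}+Ke^{-K}\Big).$$
Pass to the limit along the sequence, and then let $\varepsilon\to0$ and $K\to\infty$. ∎

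### A.5 PROOF OF THEOREM 6

**Part (a).** A hypothesis outside $C$ has $\pi_yP_y(h)\le t$ for all $y$, so $P(h)\le mt$. Thus $\{h\in C:P(h)\ge mt\}$ is always a prefix of some decreasing ordering of $\mathcal H$, and the output is optimal.

If $mt<q$, this prefix contains $A^*$ and the loop stops. Every iteration therefore consumes a new pair $(y,h)$ with $\pi_yP_y(h)\ge q/m$. These joint probabilities sum to one, so there are at most $m/q$ iterations. Corollary 2 gives the stated bound.

**Part (b).** First run Algorithm 1 for $\lceil m(2n/\varepsilon+1)/\Delta_0\rceil$ iterations. If it stops, we know $N$ exactly. Otherwise $N>2/\varepsilon$.

Let $T$ be the left-continuous quantile function of $1/P(H)$ for $H\sim P$, with $T(x)=0$ for $x\le0$. Let $I(z)=\int_0^zT$. Each hypothesis of positive probability occupies an interval of length $P(h)$ on which $T=1/P(h)$. With $z=1-\eta$, this gives
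$$N=\lceil I(z)\rceil,\qquad T(z)=1/q .$$

Put $\gamma=\varepsilon\Delta_0/(32n)$. Since $\Delta\le\min(\eta,1-\eta)$, both $z-\gamma$ and $z+\gamma$ lie in $(0,1)$. Let $T^+=T(z+\gamma)$. At coverage $z+\gamma$ the margin is at least $\Delta_0/2$, and the optimal length is at most $N+1+\gamma T^+$. Corollary 2 at that coverage gives
$$T^+\le\frac{4n}{\Delta_0}\,(2N+\gamma T^+).$$
It follows that $T^+\le16nN/\Delta_0$, so $\gamma T^+\le\varepsilon N/2$.

Draw $k=\lceil2/\gamma^2\rceil$ hypotheses, and let $\hat T$ be the empirical quantile function of their values $1/P(h)$. The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that the empirical distribution function is uniformly within $\gamma$ of the true one, except with probability at most $2e^{-2k\gamma^2}<1/4$. On this event,
$$T(x-\gamma)\le\hat T(x)\le T(x+\gamma)\qquad(0<x\le z).$$
So $\hat N=\int_0^z\hat T$ lies between $I(z-\gamma)$ and $I(z+\gamma)$. Therefore $|\hat N-N|\le\gamma T^++1\le\varepsilon N$.

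**Part (c).** In each round take one more hypothesis from every generator, and stop when the union has coverage at least $1-\eta$. After $N$ rounds the union has $P_y$-mass at least $P_y(A^*)$ for every $y$. So at most $N$ rounds are needed. ∎

### A.6 PROOF OF THEOREM 7

Zuckerman [17] proved that, for every $\varepsilon'>0$, approximating the independence number $\alpha$ of an $r$-vertex graph within $r^{1-\varepsilon'}$ is NP-hard. Given such a graph, with $r$ large, and an integer $k\in[r]$, we build an instance as follows.

Write $\eta=\eta_1/\eta_2$ with positive integers $\eta_1,\eta_2$, and take $m=\eta_2r$ equally likely causes. The tests consist of one selector, $r$ vertex tests and $r$ padding tests.

**Vertex causes.** Each vertex $j$ receives $\eta_1$ identical causes. Under these:

- the selector is 0;
- test $j$ is 1, the tests of the neighbors of $j$ are 0, and the other vertex tests are fair coins;
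- the first $\deg(j)$ padding tests are fair coins, and the rest are 0.

This is the uniform distribution on a subcube of dimension $r-1$. A family of these subcubes has a common point exactly when its vertices are independent. So the likeliest hypothesis with selector 0 has probability $\alpha w$, where $w=\eta2^{1-r}/r$.

**Remaining causes.** Under these, the selector is 1 and all vertex tests are 0. Each padding test is positive with probability $\rho=kw/((1-\eta)r)$. For large $r$ we have $r\rho\le1$.

The hypothesis with selector 1 and all other tests 0 falls short of probability $1-\eta$ by
$$(1-\eta)\big(1-(1-\rho)^r\big)\in[kw/2,\ kw].$$
Every other hypothesis with selector 1 has probability at most $(1-\eta)\rho\le w$. Hence $N\ge k/(2\alpha)$ always, and $N\le2$ if $k\le\alpha$.

**The reduction.** For each $k$, run the supposed algorithm for the time it is allowed when $N\le2$. Accept $k$ if it returns a number at most $2m^{1-\varepsilon}$. Then $k=\alpha$ is accepted, and every accepted $k$ satisfies $k\le4m^{1-\varepsilon}\alpha$. The largest accepted $k$ thus approximates $\alpha$ within $O(r^{1-\varepsilon})$ in polynomial time. ∎

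### A.7 PROOF OF THEOREM 8

**The algorithm.** Consider the linear program
$$\min\sum_hx_h\quad\text{subject to}\quad\sum_hx_hP_y(h)\ge1-\eta\ \ (y\in[m]),\qquad0\le x_h\le1 .$$
Its value is at most $N_c$. Let $x$ be an optimal vertex, with support $A$ and set of fractional coordinates $\Phi$. Then $|\Phi|\le m$. If $\Phi\ne\emptyset$, fewer than $N_c$ coordinates equal 1. So $A$ is a feasible list with $|A|\le N_c+m-1$.

The program has $2^n$ variables, and we show that few of them are needed. By duality there are multipliers $\lambda_y\ge0$, with $w=\sum_y\lambda_yP_y$, such that:

- $w(h)\ge1$ whenever $x_h>0$;
- $w(h)\le1$ whenever $x_h<1$;
- constraint $y$ is tight whenever $\lambda_y>0$.

For a tight constraint, $0\le P_y(A)-(1-\eta)\le P_y(\Phi)$. Lemma 1(a) then gives
$$\eta(1-\eta)\le\mathbb E_{P_y}\sqrt{d_A}+P_y(\Phi).$$
Multiply by $\lambda_y$ and sum. Since $w\le1$ outside $A$ and on $\Phi$, inequality (1) gives
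$$\eta(1-\eta)\sum_y\lambda_y\le n|A|+m .$$

Compute the union of the shortest lists of the individual causes. Its length $U$ satisfies $N_c\le U\le mN_c$. Since $w\ge1$ on $A$, every $h\in A$ satisfies
$$\max_yP_y(h)\ge\frac1{\sum_y\lambda_y}\ge q_0:=\frac{\eta(1-\eta)}{n(U+m)+m}.$$
At most $m/q_0$ hypotheses have $\max_yP_y(h)\ge q_0$, and the generators list them all. Restricting the program to these variables preserves its value. We compute an optimal vertex of the restricted program and return its support. The same count as above bounds its size by $N_c+m-1$.

**Hardness.** Given a cubic graph, take one test per vertex and one root cause per edge. Under edge $\{i,j\}$, tests $i$ and $j$ are each positive with probability $\eta$, and all other tests are 0.

Omitting the hypothesis $0$ loses mass $(1-\eta)^2>\eta$. Omitting both $e_i$ and $e_j$ loses $2\eta(1-\eta)>\eta$. On the other hand, $\{0,e_i\}$ and $\{0,e_j\}$ each have mass exactly $1-\eta$.

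So a list is feasible exactly when it contains $0$ and the unit vectors of a vertex cover. A vertex cover of a cubic graph has at least $m/3$ vertices, and approximating the minimum within some constant greater than 1 is NP-hard [1]. Additive error $cm$ is therefore NP-hard for small enough $c>0$. ∎

## B ADDITIONAL RESULTS

**Identical biased tests.** Let all tests be independently positive with a fixed probability $p\in(0,1/2)$, and fix $\eta$. We claim that $M(\eta)=\Theta(\sqrt nN)$. The upper bound is Theorem 3.

For the lower bound, let $r=(1-p)/p$. Call the hypotheses with $j$ positive tests *level $j$*, and let $k$ be the level of the last element of $A^*$. Then $k=pn+O(\sqrt n)$, and a hypothesis at level $k-j$ has probability $qr^j$.

The de Moivre–Laplace theorem gives constants $c,C>0$ with two properties. Every level has mass at most $C/\sqrt n$. For each fixed $J$ and all large $n$, the levels $k-J,\dots,k-1$ each have mass at least $c/\sqrt n$. With $C'=Cr/(r-1)$, summing a geometric series gives $Nq\le C'/\sqrt n$.

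Take $M=\lfloor1/(qr^J)\rfloor$. Each hypothesis at levels $k-J,\dots,k-1$ is missed with probability at least $1/4$. The levels from $k$ upward contribute expected coverage at most $C'/\sqrt n$. The levels below $k$ have total mass less than $1-\eta$. So for a constant $J>4C'/c$, the expected coverage is below $1-\eta$. Hence $M(\eta)\ge\sqrt nN/(C'r^J)$.

**The union of the separate lists.** Take $\eta=0.02$ and 51 equally likely causes, of which 50 are deterministic and one is uniform. Then $N\le50$, while the union has at least $0.98\cdot2^n$ members.

For the comparison with $N_c$, let $\eta<1/2$. Use one shared test, $m$ private tests and $k$ fair tests. Under cause $y$, the shared test is positive with probability $\eta/2$, private test $y$ is positive with probability $\eta$, and the other private tests are 0. The $2^{k+1}$ hypotheses with no positive private test cover every cause, so $N_c\le2^{k+1}$.

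The separate list for $y$ first takes the $2^k$ hypotheses with no positive shared or private test. It then takes at least a fraction $(1-\eta)/(2-\eta)\ge1/3$ of the $2^k$ hypotheses with private test $y$ positive and the shared test negative. The union therefore has at least $m2^k/3\ge mN_c/6$ members.

**A margin that depends on the CPT.** For a fixed model with any prior, at most $m+1$ values of $\eta$ are exceptional. For a prefix $A$ of the sorted order, let $b_y=1-P_y(A)$ and $\zeta(A)=\sum_{y:\,b_y>1/2}\pi_y$. The prefixes are nested, so $\zeta$ takes at most $m+1$ values, including 0 and 1. Moreover,
$$\sum_y\pi_yb_y(1-b_y)\ge\frac12\sum_y\pi_y\big|b_y-\mathbf 1_{b_y>1/2}\big|\ge\frac12\big|1-P(A)-\zeta(A)\big| .$$
Let $\Delta'(\eta)$ be half the distance from $\eta$ to the set of values of $\zeta$. This function is 1-Lipschitz, is at most $\min(\eta,1-\eta)$, and satisfies $\sum_y\pi_yb_y(1-b_y)\ge\Delta'(1-P(A))$ for every prefix $A$. These are the only properties of $\Delta$ used in Corollary 2, Theorem 3 and Theorem 6. Those results therefore also hold with $\Delta'$ in place of $\Delta$.
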